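# Falling towards a Blank Slate: A Short Proof of Negative Free-Lunch Learning for Independent Isotropic Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

Revising part of a half-forgotten vocabulary sometimes brings back the rest, an effect known as free-lunch learning (FLL). Stone and Jupp (2008) showed that this effect is reversed in a linear network that forgets by weight decay, if its associations are independent, isotropic and no more numerous than its weights. They found the expected amount of FLL, and they bounded the probability of FLL by calculating a variance. We give a short proof of both theorems, under the same hypotheses, which avoids that calculation. Decay acts on the change in error as a scaled copy of complete erasure. This reduces the probability of FLL to the probability that one target value exceeds half the length of an independent vector, and Markov's inequality then applies. If at least four associations are not relearned, the argument also shows that one of the two terms in the original bound can be deleted.

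## Author Summary

Suppose that a network learns two lists, its connections weaken, and it then practises only the second list. For linear networks and unrelated random lists with no preferred direction, this practice is known to make the first list worse on average. We show that it is enough to consider a network that has forgotten everything. Such a network responds to the first list with zeros. After practising the second list, it responds with guesses that are unrelated to the right answers, and on average these are worse than zeros.

## Introduction

Practising some items from a faded memory can improve performance on items that were not practised. This has been observed in people [1] and in network models [2]. For linear networks, Stone and Jupp proved that such free-lunch learning arises when forgetting is caused by isotropic noise in the weights [3]. They then proved two theorems showing that, for independent isotropic associations, FLL is typically negative when the weights fall towards zero [4]. Those two theorems are the subject of this paper.

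The only earlier proof known to us is that in [4]. It expresses the amount of FLL through a QR decomposition. It then finds the variance of this expression, using a fourth-moment formula for isotropic quadratic forms and the conditional variance formula, and applies Chebyshev's inequality. Here we use symmetry to reduce the problem to a single target value, so the variance is never needed.

Several ingredients have earlier sources. Relearning is treated as a projection in [3,4], as it is in later work on continual linear regression [5]. The cancellation between targets of opposite sign appears in [4], and our Equations 7 and 11 are coordinate-free forms of Equations 21 and 35–37 there. We also use the classical principle, due to Herschel and Maxwell, that isotropy and independence together force a Gaussian distribution [6]. The form we need is Pólya's [7] (see [8]), and we include its standard short proof. This principle is not used in [4].

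### Definition of Performance Error

A network with weight vector $w\in\mathbb R^n$ responds to an input $x$ with $w\cdot x$. It is given two subsets of associations, $A_i=(X_i,d_i)$ for $i=1,2$. The $n_i\ge1$ rows of $X_i$ are the inputs, and $d_i\in\mathbb R^{n_i}$ holds their targets. The protocol of [4] has three stages.

- **Learning** gives a vector $w_0$ with $X_1w_0=d_1$ and $X_2w_0=d_2$.
- **Forgetting** gives $w_1=rw_0$, where $r$ is a real number that may be random.
- **Relearning** $A_2$ gives $w_2$, the orthogonal projection of $w_1$ onto $L_2=\{w:X_2w=d_2\}$.

The amount of FLL is the reduction in squared error on $A_1$ produced by relearning:

$$\delta=\|X_1w_1-d_1\|^2-\|X_1w_2-d_1\|^2. \tag{1}$$

## Results

### Theoretical Results

The pair $(X_i,d_i)$ is *isotropic* if its distribution is that of $(UX_iV,Ud_i)$ for all orthogonal matrices $U$ and $V$. Write $x$ and $\tilde x$ for the first inputs in $A_1$ and $A_2$. Throughout, $\mathbb E\|x\|^2$ is finite, as the formulae in [4] presuppose. The first theorem of [4] has these hypotheses:

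1. $n_1+n_2\le n$.
2. $L_2$ is non-empty.
3. $(X_1,d_1)$ is isotropic and continuous (it has a density).
4. $X_1$, $d_1$ and $(X_2,d_2,r)$ are independent.

The second theorem adds four more:

5. The rows of $X_1$ are independent.
6. $X_2$, $d_2$ and $r$ are independent.
7. $(X_2,d_2)$ is isotropic.
8. $\mathbb E\|d_2\|^{-2}$ is finite.

Let $u$ be the point of $L_2$ nearest to the origin. It is the weight vector obtained when a network with zero weights learns $A_2$.

### Theorem 1

*If conditions 1–4 hold and $d_1$ has a finite mean, then*

$$\mathbb E[\delta\mid X_2,d_2,r]=-(1-r)^2\,\frac{n_1}{n}\,\mathbb E\|x\|^2\,\|u\|^2. \tag{2}$$

The finite mean, implicit in [4], ensures that the left side exists. In [4], $X_2$ has full row rank and the last factor is written $\|T_2^{-1}d_2\|^2$, where $T_2T_2^T=X_2X_2^T$. This equals $\|u\|^2$, because in that case $u=X_2^T(X_2X_2^T)^{-1}d_2$.

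### Theorem 2

*Suppose that conditions 1–8 hold, and put*

$$K=\frac{\mathbb E\|\tilde x\|^2}{\mathbb E\|x\|^2}\,\mathbb E\|d_1\|^2\,\mathbb E\|d_2\|^{-2},\qquad \gamma(n)=\frac{\operatorname{var}(\|x\|^2)}{(\mathbb E\|x\|^2)^2}.$$

*Then*

$$P(\delta\ge0,\ r\ne1)\le\frac{4nK}{n_1^2}+\frac{2(n-1)+3n\gamma(n)}{n_1(n+2)}. \tag{3}$$

*Moreover, the left side never exceeds $1/2$, and if $n_1\ge3$ then*

$$P(\delta\ge0,\ r\ne1)\le\frac{2nK}{n_1(n_1-2)}. \tag{4}$$

Equation 3 is the bound of [4], where the left side is printed as $P(\delta\ge0)$. The case $r=1$ must be excluded, because nothing is then forgotten and $\delta=0$. The proof in [4] excludes it tacitly, by dividing by $(1-r)^4$. The bounds above apply to $P(\delta\ge0)$ whenever $P(r=1)=0$, and to $P(\delta>0)$ whatever the distribution of $r$.

Equation 4 is what our argument gives directly. For $n_1\ge4$, its right side is at most the first term of Equation 3.

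### The Geometry of Forgetting

If the weights fall all the way to the origin, the network's responses to $A_1$ are zero. Relearning takes the weights to $u$ and the responses to $y=X_1u$. So FLL occurs exactly when $y$ is closer to $d_1$ than the origin is.

A partial fall gives the same picture, scaled by $1-r$ about $w_0$. The value of $r\ne1$ therefore affects the size of $\delta$ but not its sign.

## Discussion

The proof in Methods treats the steps of [4] as follows.

| Step in [4] | Treatment here |
|---|---|
| QR decomposition and projection matrices (Equations 14–21) | Projection is an affine map |
| Variance of an isotropic quadratic form (Equation 25) | Not needed |
| Conditional variance formula and the variance of $\delta$ (Equations 26–32) | Not needed |
| Chebyshev's inequality for $\delta$ (Equations 33–34) | Markov's inequality for one target value |
| Matrix inequality proved by diagonalisation (Equation 35) | The Cauchy–Schwarz inequality |

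In exchange, we need Pólya's short argument, the mean of a reciprocal chi-squared variable, and the observation that the bound in Equation 3 is at least $1/2$ when $n_1\le4$.

The proof also clarifies the scope of Theorem 2. For $n_1\ge2$, its hypotheses force the inputs of $A_1$ to be Gaussian, although the targets and the inputs of $A_2$ need not be. Thus $\gamma(n)=2/n$, and the requirement $\gamma(n)\to0$ imposed in [4] holds automatically. Under conditions 1–8, Equation 4 gives $P(\delta>0)\to0$ as $n\to\infty$ whenever $K$ is bounded and $n_1/n$ is bounded away from zero.

## Methods

We first obtain an identity for $\delta$. Its expectation gives Theorem 1, and its sign gives Theorem 2.

### Performance Errors

Under conditions 1–4, the errors in Equation 1 are defined with probability 1. Indeed, $\ker X_2$ has dimension at least $n_1$. Since $X_1$ has a density and is independent of $X_2$, it almost surely maps this kernel onto $\mathbb R^{n_1}$. Hence some $w_0\in L_2=u+\ker X_2$ satisfies $X_1w_0=d_1$. Any such $w_0$ may be used.

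### Falling

Orthogonal projection onto $L_2$ is an affine map that fixes $w_0$ and sends $0$ to $u$. It therefore sends $w_1=rw_0+(1-r)0$ to

$$w_2=rw_0+(1-r)u. \tag{5}$$

Put $y=X_1u$. Since $X_1w_0=d_1$,

$$X_1w_1-d_1=-(1-r)d_1,\qquad X_1w_2-d_1=(1-r)(y-d_1), \tag{6}$$

and so

$$\delta=(1-r)^2\left(2\,d_1\cdot y-\|y\|^2\right). \tag{7}$$

### The Case of Isotropic Random $(X_1,d_1)$

By isotropy, each input in $A_1$ has mean zero and covariance $\sigma^2I_n$, where $\sigma^2=\mathbb E\|x\|^2/n$. Condition on $(X_2,d_2,r)$, which fixes $u$. Then $\|y\|^2$ has mean $n_1\sigma^2\|u\|^2$. Also, $d_1\cdot y$ has mean zero, because $d_1$ has mean zero and is independent of $y$. Substituting into Equation 7 gives Equation 2. **This proves Theorem 1.** ∎

Since $u=0$ exactly when $d_2=0$, we obtain the following.

### Corollary 1

*Under the hypotheses of Theorem 1, $\mathbb E[\delta\mid X_2,d_2,r]$ is zero if $r=1$ or $d_2=0$, and is negative otherwise.*

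### The Probability of Free-Lunch Learning

Now assume conditions 1–8. By Equation 7, it suffices to bound

$$p=P\left(2\,d_1\cdot y\ge\|y\|^2\right).$$

Condition 8 gives $d_2\ne0$, and hence $u\ne0$, almost surely. Since $X_1$ has a density and is independent of $u$, we also have $y\ne0$ almost surely.

**The targets of $A_1$.** The vector $d_1$ is isotropic and independent of $y$. Given $y$, its component along $y$ therefore has the same symmetric distribution as its first coordinate, which we call $d$. Thus

$$p=P\left(2d\ge\|y\|\right)=\tfrac12\,P\left(4d^2\|y\|^{-2}\ge1\right)\le\tfrac12. \tag{8}$$

As $\mathbb E[d^2]=\mathbb E\|d_1\|^2/n_1$, Markov's inequality gives

$$p\le\frac{2}{n_1}\,\mathbb E\|d_1\|^2\,\mathbb E\|y\|^{-2}. \tag{9}$$

**The inputs of $A_1$.** Suppose that $n_1\ge2$. Rotating the first two rows $x,x'$ of $X_1$ through $45^\circ$ shows that $(x+x')/\sqrt2$ is distributed as $x$. These rows are independent and identically distributed, so their characteristic function satisfies $\varphi(t)=\varphi(t/\sqrt2)^2$. Iterating, and letting $N\to\infty$ through powers of 2,

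$$\varphi(t)=\varphi\!\left(\frac{t}{\sqrt N}\right)^{N}=\left(1-\frac{\sigma^2\|t\|^2}{2N}+o(1/N)\right)^{N}\longrightarrow e^{-\sigma^2\|t\|^2/2}.$$

The rows of $X_1$ are therefore independent $\mathcal N(0,\sigma^2I_n)$ vectors. Given $u$, it follows that $\|y\|^2$ is distributed as $\sigma^2\|u\|^2\chi^2_{n_1}$. Since $\mathbb E[1/\chi^2_k]=1/(k-2)$ for $k\ge3$,

$$\mathbb E\|y\|^{-2}=\frac{n\,\mathbb E\|u\|^{-2}}{(n_1-2)\,\mathbb E\|x\|^2}\qquad(n_1\ge3). \tag{10}$$

**The subset $A_2$.** Because $X_2u=d_2$, the Cauchy–Schwarz inequality gives

$$\|d_2\|^2=(X_2^Td_2)\cdot u\le\|X_2^Td_2\|\,\|u\|.$$

By conditions 6 and 7, the distribution of $X_2^Td_2$ given $d_2$ is that of $\|d_2\|\tilde x$. Hence

$$\mathbb E\|u\|^{-2}\le\mathbb E\left[\frac{\|X_2^Td_2\|^2}{\|d_2\|^4}\right]=\mathbb E\|\tilde x\|^2\,\mathbb E\|d_2\|^{-2}. \tag{11}$$

Equations 9–11 together give Equation 4.

**The original bound.** One term of Equation 3 always suffices. If $n_1\ge4$, then $n_1-2\ge n_1/2$, so Equation 4 bounds the probability by the first term. If $n_1\le3$, then Equation 8 bounds it by the second term, which is at least $1/2$:

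- For $n_1=2$ or $3$, the input $x$ is Gaussian. So $\gamma(n)=2/n$, and the second term equals $2/n_1$.
- For $n_1=1$, the second term is at least $2(n-1)/(n+2)$, and $n\ge2$.

**This proves Theorem 2.** ∎

If the inputs are Gaussian with a common variance, and likewise the targets, then $K=n_1/(n_2-2)$. Equation 4 then gives the following.

### Corollary 2

*Let $n_1,n_2\ge3$ and $n_1+n_2\le n$. Suppose that the entries of $X_1,X_2$ are $\mathcal N(0,\sigma_x^2)$ and those of $d_1,d_2$ are $\mathcal N(0,\sigma_d^2)$, with $\sigma_x,\sigma_d>0$. Suppose also that all these entries and $r$ are independent. Then*

$$P(\delta\ge0,\ r\ne1)\le\frac{2n}{(n_1-2)(n_2-2)}.$$

*In particular, $P(\delta>0)\to0$ as $n\to\infty$ if $n_1/n$ and $n_2/n$ stay above a positive constant.*

For the network simulated in [4], with $n=100$ and $n_1=n_2=50$, this bound is about $0.087$, whereas Equation 3 gives about $0.207$.

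## References

1. Stone JV, Hunkin NM, Hornby A (2001) Predicting spontaneous recovery of memory. Nature 414: 167–168.
2. Hinton GE, Plaut DC (1987) Using fast weights to deblur old memories. In: Proceedings of the Ninth Annual Conference of the Cognitive Science Society. pp. 177–186.
3. Stone JV, Jupp PE (2007) Free-lunch learning: modeling spontaneous recovery of memory. Neural Comput 19: 194–217.
4. Stone JV, Jupp PE (2008) Falling towards forgetfulness: synaptic decay prevents spontaneous recovery of memory. PLoS Comput Biol 4(8): e1000143.
5. Evron I, Moroshko E, Ward R, Srebro N, Soudry D (2022) How catastrophic can catastrophic forgetting be in linear regression? arXiv:2205.09588.
6. Maxwell JC (1860) Illustrations of the dynamical theory of gases. Part I. Philos Mag 19: 19–32.
7. Pólya G (1923) Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. Math Z 18: 96–108.
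8. Bryc W (1995) The Normal Distribution: Characterizations with Applications. Lecture Notes in Statistics 100. New York: Springer.
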